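# A cube-root null space threshold for sparse decomposition by Lipschitzian-type mappings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Underdetermined linear systems; Sparse recovery; Null space property; Graduated non-convexity; Lower bounds

**Abstract.** The LiMapS algorithm seeks a sparse solution of a linear system in $m$ unknowns. It starts from the minimum-norm solution and alternates shrinkage with projection while a parameter increases to infinity. We study how small the null space constant $\rho_k$ must be to guarantee recovery of $k$-sparse vectors. For Basis Pursuit, $\rho_k<1/2$ suffices. Whenever $m/k$ is large, we construct a dictionary with $\rho_k=O((k/m)^{1/3})$ on which every non-decreasing divergent schedule fixed in advance misses some vector with $k$ equal non-zero entries. Conversely, if $\rho_k\le m^{-1/3}/5000$, a slow geometric schedule recovers all $k$-sparse vectors in the unit ball. The threshold is therefore $\Theta(m^{-1/3})$ for each fixed $k$. For growing $k$ and polynomially bounded dynamic range, it is $(k/m)^{1/3}$ up to a factor $O(\log^{1/3}m)$. Both results also hold for the smoothed $\ell_0$ algorithm SL0 with unit step.

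## 1. Introduction

Let $\Phi$ be a full-rank $n\times m$ dictionary with $n<m$, and let $s=\Phi\alpha^*$, where $\alpha^*$ has at most $k$ non-zero entries. Sparse decomposition aims to retrieve $\alpha^*$ from the system

$$\Phi\alpha=s. \tag{1}$$

Finding the sparsest solution is NP-hard [2], so guarantees for efficient methods need a hypothesis on $\Phi$. A standard one is a bound on the *null space constant*

$$\rho_k(\Phi)=\max\left\{\frac{\|h_S\|_1}{\|h\|_1}\ :\ 0\ne h\in\ker\Phi,\ |S|\le k\right\}.$$

Basis Pursuit (BP) [3], which minimizes $\|\alpha\|_1$ subject to (1), recovers every $k$-sparse vector if and only if $\rho_k<1/2$ [4].

A second family of methods follows the principle of graduated non-convexity [5]: they descend a smooth penalty that is progressively sharpened towards the $\ell_0$-pseudonorm. It includes SL0 [6] and the LiMapS algorithm studied by Adamo, Grossi, Lanzarotti and Lin [1]. In [1] the LiMapS iterates are shown to converge when the parameters $\lambda_t$ satisfy $\sum_t1/\lambda_t<\infty$, and the method outperforms BP in experiments with Gaussian dictionaries. That paper asks for an analysis through the null space property and for conditions on the schedule $\{\lambda_t\}$. The null space is a natural setting, because the iteration depends on $\Phi$ only through $\ker\Phi$.

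The closest earlier results are of three kinds. First, null space conditions control the global minimizers of many non-convex penalties [7,8], but these results do not say that an iteration reaches them. Second, Mohimani et al. [9] prove recovery for a version of SL0 with a spline penalty tuned to the dictionary, under a hypothesis of restricted isometry type. Chen and Gu [10] use a null space condition, but require the non-convexity of the penalty to stay below a threshold.

Third, reweighted least squares for the $\ell_1$-norm succeeds under null space conditions with no dependence on $m$ [11,12]. The counterexample in [12] has a nearly critical constant, and is repaired there by changing the parameter update. Kelner et al. [13] make thresholding and greedy methods fail by adding rows to a good matrix. We know of no earlier sharp null space threshold for LiMapS or SL0.

In this paper we prove the following, for LiMapS and for SL0 with unit step.

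- For $m/k$ large, there is an explicit dictionary with $\rho_k\le C(k/m)^{1/3}$ on which every non-decreasing divergent schedule fixed in advance misses some vector with $k$ equal non-zero entries. Geometric schedules normalized by the data fail as well. In particular, LiMapS can miss a single atom of a dictionary on which BP recovers every combination of $\Omega(m^{1/3})$ atoms (Section 2).
- A slow geometric schedule with a small enough initial value recovers $\alpha^*$ at a linear rate if $\rho_k\le (k/(Lm))^{1/3}/5000$. Here $L=\min\{k,1+\ln(kR)\}$, and the dynamic range $R$ is the ratio of the largest to the smallest non-zero magnitude in $\alpha^*$. Hence the exponent $1/3$ is optimal (Section 3).

The idea behind the exponent is borrowed from the maximum flow algorithm of Christiano et al. [14], which balances electrical energy against the number of overloaded edges removed. The picture of coordinates as breakable springs goes back at least to [5].

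Section 1.1 fixes the notation, Sections 2 and 3 prove the two results, and Section 4 lists what remains open.

### 1.1. Notations and preliminary notions

We write $\|\cdot\|$ for the Euclidean norm, $P$ for the orthogonal projector onto $\ker\Phi$, and $Q=I-P$. The minimum-norm solution of (1) is $\nu=Q\alpha^*$. A *schedule* is a non-decreasing sequence of positive numbers $\lambda_t\to\infty$. We study the scheme

$$\alpha(0)=\nu,\qquad \alpha(t+1)=\alpha(t)-d(t),\qquad d(t)=P\psi_{\lambda_t}(\alpha(t)), \tag{2}$$

where $\psi_\lambda(x)=x\,\omega(\lambda|x|)$ acts on each coordinate. The weight $\omega(x)=e^{-x}$ gives LiMapS. The weight $\omega(x)=e^{-x^2/2}$ gives SL0 with unit step, whose inner loops correspond to repeated values of $\lambda_t$. All statements below hold for both weights. We say that $\alpha^*\neq0$ is *missed* if $\|\alpha(t)-\alpha^*\|\ge\|\alpha^*\|/2$ for all large $t$.

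On $[0,\infty)$ both weights have the following elementary properties.

- **(W1)** $\omega$ is decreasing, $\omega(1)\ge1/e$, and $1-x\le\omega(x)\le\min\{1,2e^{-x}\}$.
- **(W2)** $x\,\omega(x)$ is unimodal, is bounded by $1$, and has integral $1$.
- **(W3)** $x\sqrt{\omega(x)}$ is $1$-Lipschitz.
- **(W4)** $\omega(3x)\le e^{-2x}\omega(x)$ for $x\ge1$.

Put $V_\lambda(x)=2\int_0^{|x|}\psi_\lambda$. This function is non-increasing in $\lambda$, and satisfies $V_1(1)>1/2$ and

$$\psi_\lambda(x)^2\le x\psi_\lambda(x)\le V_\lambda(x)\le\min\{x^2,2\lambda^{-2}\}. \tag{3}$$

It is concave as a function of $x^2$, so

$$V_\lambda(y)-V_\lambda(x)\le\omega(\lambda|x|)(y^2-x^2)\le2\psi_\lambda(x)(y-x)+(y-x)^2. \tag{4}$$

Consequently the *energy* $E_t=\sum_iV_{\lambda_t}(\alpha_i(t))$ obeys

$$E_0\le\|\nu\|^2,\qquad E_{t+1}\le E_t-\|d(t)\|^2. \tag{5}$$

## 2. A dictionary that defeats every schedule

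Each coordinate in (2) acts like a spring that gives way when stretched far beyond $1/\lambda$. We build a chain in which one strong spring pulls against many weak ones. The $\ell_1$-norm adds up the resistance of all the weak springs. The iteration meets only a few of them at a time, and the chain opens like a zipper. Chains of different lengths handle schedules of different speeds.

### 2.1. The blocks

Fix $K=10^6$ and $w=K^3$. Let $N$ and $j$ be powers of two with $N^{1/5}\le j\le N$. Throughout this section $N$ exceeds a suitable absolute constant. Asymptotic notation refers to $N\to\infty$, uniformly in $j$ and in the schedule. Set

$$M=16N^2j,\qquad \kappa=\begin{cases}1/(K^4j)&\text{if } j<N,\\ 0&\text{if } j=N.\end{cases}$$

We use a standard fourth-moment embedding. For every $\ell\ge1$ there is an explicit $4^\ell\times(2^\ell-1)$ sign matrix whose uniformly random row has unbiased, four-wise independent entries [15]. Take $2^\ell=4N$, keep $j+1$ columns, repeat each row $j$ times, and divide by $\sqrt M$. The resulting matrix $A\in\mathbb R^{M\times(j+1)}$ satisfies, for every $p$,

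$$A^TA=I,\qquad \|Ap\|_4^2\le\sqrt{3/M}\,\|p\|^2,\qquad \|Ap\|_1\ge\sqrt{M/3}\,\|p\|. \tag{6}$$

The last inequality follows from the first two relations and Hölder's inequality $\|y\|^3\le\|y\|_1\|y\|_4^2$.

For $u=(u_0,\dots,u_j)$, define $p=Du$ by

$$p_0=\frac{u_0-u_1}{\sqrt j},\qquad p_i=u_i-u_{i+1}\quad(1\le i<j),\qquad p_j=\sqrt\kappa\,u_j,$$

and put

$$Bu=(wu_0;\ u_1,\dots,u_j;\ ADu)\in\mathbb R^{1+j+M}.$$

*Block $j$* is any full-rank dictionary whose kernel is the range of $B$. We call the three groups of coordinates the *source*, the *rungs* and the *rail*. The source has index $0$. By the Cauchy–Schwarz inequality,

$$\operatorname{osc}u:=\max_iu_i-\min_iu_i\le\sqrt{2j}\,\|p\|. \tag{7}$$

**Lemma 1.** *For every $u$, we have $\|Bu\|_\infty\le (K^5/N)\|Bu\|_1$.*

**Proof.** By (6), $\|Bu\|_1\ge2N\sqrt j\,\|p\|$. This settles the rail entries, which are at most $\|p\|$ in absolute value. If $j<N$, then

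$$\|u\|_\infty\le|u_j|+\operatorname{osc}u\le(K^2+\sqrt2)\sqrt j\,\|p\|\le K^2\|Bu\|_1/N.$$

If $j=N$, then $\|u\|_\infty\le\frac1N\sum_{i\ge1}|u_i|+\operatorname{osc}u\le2\|Bu\|_1/N$. The source and rung entries are bounded by $w\|u\|_\infty$. □

### 2.2. The iterative system on a block

In this subsection and the next, we run (2) on block $j$ with the one-sparse vector $\alpha^*=-we_0$. Write

$$\alpha(t)=\alpha^*+Bu(t),\qquad p(t)=Du(t),\qquad \tau(t)=A^T\psi_{\lambda_t}(Ap(t)).$$

Thus $\alpha_0=w(u_0-1)$, and recovery means $u(t)\to0$. We drop the argument $t$ when it is clear. The first observation is that the true coefficient stays close to zero for a long time.

**Lemma 2.** *We have $E_t\le1/j$ for all $t$. If $\lambda_r<K^2j$ for all $r<t$, then $|\alpha_0(t)|\le2/(wj)$.*

**Proof.** The feasible point given by $u=(1,0,\dots,0)$ has squared norm $1/j$. Hence $E_t\le\|\nu\|^2\le1/j$.

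Since $\nu=-wQe_0$, we have $\|Qe_0\|\le1/(w\sqrt j)$, and so $|\alpha_0(0)|=|\langle Qe_0,\nu\rangle|\le1/(wj)$. A step of (2) sends $\alpha$ to $\alpha-\psi_\lambda(\alpha)+Q\psi_\lambda(\alpha)$. By (W1) and (3),

$$|\alpha_0(r+1)|\le\lambda_r\alpha_0(r)^2+\|Qe_0\|\sqrt{E_r}\le\lambda_r\alpha_0(r)^2+\frac1{wj}.$$

The claim follows by induction, because $4K^2\le w$. □

Let $F_t\le E_t$ be the part of the energy carried by the source and the rail. We call a time $t$ *linear* if $\lambda_t^2F_t<M/32$.

**Lemma 3.** *At a linear time,*

$$\|\tau-p\|\le\lambda_t\sqrt{3/M}\,\|p\|^2\le\tfrac12\|p\|,\qquad \|p\|^2\le2F_t,\qquad \operatorname{osc}u\le2\sqrt{jF_t}.$$

**Proof.** The first inequality holds for every $p$, by (6) and $|\psi_\lambda(y)-y|\le\lambda y^2$. If $\lambda_t\|p\|\le\sqrt M/4$, the second holds too, and by (3) the rail energy is at least $\langle p,\tau\rangle\ge\|p\|^2/2$.

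The rail energy increases along rays. So $\lambda_t\|p\|>\sqrt M/4$ would force $F_t\ge M/(32\lambda_t^2)$, which is excluded. The last assertion follows from (7). □

When all rungs are stretched, their pull is negligible and the rest of the system relaxes.

**Lemma 4.** *Let $t$ be linear, with $\lambda_t\ge Kj$ and $N^{-1/50}\le u_i(t)\le U$ for $0\le i\le j$. Put $G=8\kappa U^2+3(Kj)^{-2}$. Then*

$$F_{t+1}\le F_t-\tfrac12\|d(t)\|^2+N^{-10}, \tag{8}$$

$$F_{t+1}-G\le\Big(1-\frac1{32j^2}\Big)(F_t-G). \tag{9}$$

**Proof.** Let $\varphi$ be $\psi_{\lambda_t}(\alpha)$ with its rung entries replaced by zero, and let $\xi=d-P\varphi$. Since $\lambda_tu_i\ge N^{1/6}$, property (W1) gives $\|\xi\|^2\le N^{-10}/2$. By (4),

$$F_{t+1}\le F_t-2\langle\varphi,d\rangle+\|d\|^2=F_t-\|P\varphi\|^2+\|\xi\|^2. \tag{10}$$

As $\|P\varphi\|^2\ge\frac12\|d\|^2-\|\xi\|^2$, this proves (8).

Consider the kernel vector $z=B(u-u_0\mathbf 1)$. Its source entry is zero. Its rail part is $Ap'$, where $p'=p-\sqrt\kappa\,u_0e_j$ has last entry $\sqrt\kappa(u_j-u_0)$. By (7), $\|z\|^2\le(2j^2+2)\|p\|^2\le4j^2\|p\|^2$. Using Lemma 3 and $\|\tau\|\le\|p\|$, we get

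$$2j\|p\|\,\|P\varphi\|\ge\langle z,\varphi\rangle=\langle p',\tau\rangle\ge\tfrac12\|p\|^2-\sqrt\kappa\,U\|p\|.$$

Therefore

$$F_t\le\|p\|^2+2\lambda_t^{-2}\le32j^2\|P\varphi\|^2+8\kappa U^2+2(Kj)^{-2}.$$

Substituting in (10), and using $32j^2\|\xi\|^2\le(Kj)^{-2}$, gives (9). □

We now show that the chain opens if the schedule spends enough time in the *window*

$$W=\{t:\ Kj\le\lambda_t<K^2j\}.$$

**Lemma 5 (Unzipping).** *Suppose $|W|\ge K^2j^2$, and let $t_0=\max W$. Then $t_0$ is linear, $|u_i(t_0)-1|\le30/K$ for all $i$, and*

$$F_{t_0}\le j^{-1}e^{-|W|/(96j^2)}+9\kappa+3(Kj)^{-2}. \tag{11}$$

**Proof.** Every $t\in W$ is linear, since $\lambda_t^2F_t\le K^4j<M/32$. Lemmas 2 and 3 then give, throughout $W$,

$$\|p\|^2\le2/j,\qquad |u_j|\le4,\qquad \|\tau-p\|\le K^2/(N\sqrt j)=o(1/j).$$

By (5), one of the first $\lceil|W|/2\rceil$ times in $W$ satisfies $\|d(t)\|^2\le2/(K^2j^3)$. Fix such a time, and put $\lambda=\lambda_t$ and $\beta=3/(Kj)$.

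Define the *tensions* $q_i=\theta_ip_i$, where $\theta_0=j^{-1/2}$, $\theta_j=\sqrt\kappa$, and $\theta_i=1$ otherwise. For $0\le a<b\le j$, let $v$ be the indicator vector of $\{a+1,\dots,b\}$. Then $Dv=\theta_be_b-\theta_ae_a$ and $\|Bv\|^2\le2j$. Since $Bv$ lies in the kernel,

$$\Big|\sum_{i=a+1}^b\psi_\lambda(u_i)+\theta_b\tau_b-\theta_a\tau_a\Big|=|\langle Bv,d\rangle|\le\frac2{Kj}.$$

Replacing $\tau$ by $p$ yields

$$\Big|q_a-q_b-\sum_{i=a+1}^b\psi_\lambda(u_i)\Big|\le\beta. \tag{12}$$

We claim that $|q_a|\le3\beta$ for every $a$. First, $|q_j|=\kappa|u_j|\le\beta$. Suppose that $q_a>3\beta$, and let $b>a$ be the least index with $q_b\le\beta$. For $a<i<b$ we have $u_i-u_{i+1}=q_i>1/\lambda$. The points $\lambda u_{a+1},\dots,\lambda u_b$ are therefore more than $1$ apart.

An interval of length $l$ contains at most $l+1$ of these points. Integrating this count over the superlevel sets of $x\,\omega(x)$, and using (W2), gives

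$$\sum_{i=a+1}^b\psi_\lambda(u_i)\le2/\lambda<\beta.$$

Now (12) gives $q_a\le3\beta$, a contradiction. The case $q_a<-3\beta$ is symmetric.

It follows that

$$E_t\le\|p\|^2+\frac{2(j+1)}{\lambda^2}\le18j\beta^2+16\kappa+\frac{2(j+1)}{(Kj)^2}\le\frac{169}{K^2j}.$$

This bound persists by (5). So for the rest of $W$ we have $\operatorname{osc}u\le26/K$ by Lemma 3, and $|u_i-1|\le30/K$ by Lemma 2. Finally, apply (9) with $U=1+30/K$ to the $t_0-t\ge|W|/3$ remaining steps. This gives (11). □

### 2.3. Slow, fast and intermediate schedules

It remains to show that the later part of the schedule cannot repair the error. For an integer $T\ge1$, consider the growth condition

$$\lambda_{t+2T}\ge K\lambda_t\quad\text{whenever }\lambda_t\ge Kj. \tag{13}$$

The block has at most $2M$ coordinates, so $E_t\le4M\lambda_t^{-2}$. Assume (13), split time into intervals of length $2T$, and apply (5) and the Cauchy–Schwarz inequality on each. Whenever $\lambda_t\ge Kj$, this gives

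$$\sum_{r\ge t}\|d(r)\|\le\sum_{i\ge0}\sqrt{2T\min\{1/j,\ 4M\lambda_t^{-2}K^{-2i}\}}. \tag{14}$$

**Proposition 1.** *The vector $\alpha^*=-we_0$ is missed in each of the following cases.*

1. *(Slow.) $j=N$ and $|W|\ge N^{5/2}$.*
2. *(Fast.) $j=N$, and (13) holds with $T\le\sqrt N$.*
3. *(Intermediate.) Condition (13) holds with $K^2j^2\le T\le|W|$. Moreover, $T\le4K^2j^2$ if $j<N$, and $T\le N^{5/2}$ if $j=N$.*

**Proof.** *Case 1.* Here $\kappa=0$, and

$$\alpha^\sharp=\alpha^*+B\mathbf 1=(0;\ 1,\dots,1;\ 0)$$

is a solution of (1) whose support is disjoint from that of $\alpha^*$. We show that it traps the iterates.

Let $z=\alpha-\alpha^\sharp$, and let $z'$ be $z$ with its rung entries replaced by zero. By (7), $|u_i-1|\le\sqrt{2N+1}\,\|z'\|$, and hence $\|z\|\le2N\|z'\|$. By (11), $F_{t_0}\le4(KN)^{-2}$. Lemmas 2 and 3 give $\|z'(t_0)\|\le3/(KN)$, so $\|z(t_0)\|\le1/4$.

Suppose that $\|z(t)\|\le1/4$ for some $t\ge t_0$. Put $\eta=\omega(\lambda_t/4)$ and define $\varphi$ as in Lemma 4. On the source and the rail, $z$ equals $\alpha$ and the weights are at least $\eta$. Hence

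$$\|z-\varphi\|^2\le\|z\|^2-\eta\|z'\|^2\le\Big(1-\frac{\eta}{4N^2}\Big)\|z\|^2.$$

The rungs lie in $[3/4,5/4]$, so (W4) gives $\|\psi_{\lambda_t}(\alpha)-\varphi\|\le2\sqrt N e^{-\lambda_t/2}\eta$. Since $z(t+1)=P(z-\psi_{\lambda_t}(\alpha))$ and $\lambda_t\ge KN$,

$$\|z(t+1)\|\le\frac14-\frac{\eta}{32N^2}+2\sqrt N e^{-\lambda_t/2}\eta\le\frac14.$$

Thus $|\alpha_0(t)|\le1/4$ for all $t\ge t_0$, whereas $\alpha_0^*=-w$.

*Case 2.* Let $t$ be the first time with $\lambda_t\ge KN$. Lemma 2 gives $|\alpha_0(t)|\le2/(wN)$. The right side of (14) is $O(N^{-1/4}\log N)$. So $\alpha_0$ is $o(1)$ at all later times.

*Case 3.* We follow the mean rung value, and compare $F_t$ with a multiple of its square. Put

$$\mu_t=\frac1j\sum_{i=1}^ju_i(t),\qquad Y_t=\frac{j\mu_t^2}{KT}.$$

Note that

$$\sqrt j\,|\mu_t-\mu_r|\le\|\alpha(t)-\alpha(r)\|,\qquad \sqrt j\,|\mu_t|\le\|\alpha(t)-\alpha^*\|. \tag{15}$$

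The hypotheses imply $\kappa\le4j/(K^2T)$ and $T\le j^{5/2}$. Since $j\ge N^{1/5}$, whenever $\mu_r\ge N^{-1/100}$ we have

$$\kappa\mu_r^2\le4Y_r/K,\qquad N^{-2}\le j^{-2}=o(Y_r). \tag{16}$$

Call a time $r$ *good* if $\mu_r\ge N^{-1/100}$ and $F_r\le Y_r$. By Lemma 5, $\mu_{t_0}\ge0.99$. With $x=T/j^2\ge K^2$, the first term in (11) is at most $2Kxe^{-x/96}Y_{t_0}\le Y_{t_0}/2$. Together with (16), this shows that $t_0$ is good.

Let $t^*$ be the first time $t\ge t_0$ with

$$\lambda_t^2(F_t+N^{-2})\ge M/32.$$

All times in $[t_0,t^*)$ are linear and have $\lambda_t<N^3$. We claim that if $r\in[t_0,t^*]$ is good, then

$$F_t\le2Y_r\quad\text{and}\quad|\mu_t-\mu_r|\le\mu_r/100\qquad\text{for } r\le t\le\min\{r+2T,t^*\}. \tag{17}$$

This is clear for $t=r$. Suppose it holds up to some $t<\min\{r+2T,t^*\}$. At all times in $[r,t]$, Lemma 3 gives $\operatorname{osc}u\le\sqrt{8jY_r}\le\mu_r/100$. Thus every $u_i$ lies in $[\mu_r/2,2\mu_r]$, and Lemma 4 applies with $U=2\mu_r$. Summing (8), we obtain

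$$F_{t+1}+\frac12\sum_{i=r}^t\|d(i)\|^2\le Y_r+2TN^{-10}\le2Y_r.$$

In particular, $\|\alpha(t+1)-\alpha(r)\|\le\sqrt{8TY_r}=\mu_r\sqrt{8j/K}$. By (15), this completes the induction.

If $r+2T\le t^*$, then (9), (16) and (17) also give

$$F_{r+2T}\le e^{-T/(16j^2)}Y_r+32\kappa\mu_r^2+3(Kj)^{-2}\le Y_r/2\le Y_{r+2T}. \tag{18}$$

Consider the times $t_i=t_0+2Ti$ that do not exceed $t^*$. By (13), and because $\lambda_t<N^3$ on $[t_0,t^*)$, their indices satisfy $i\le1+3\ln N/\ln K$. In this range $0.99^{i+1}\ge N^{-1/100}$. Induction with (17) and (18) shows that $\mu_{t_i}\ge0.99^{i+1}$ and that each $t_i$ is good.

Let $r$ be the last of these times. By the definition of $t^*$, (16) and (17),

$$4M\lambda_{t^*}^{-2}\le128(F_{t^*}+N^{-2})\le384Y_r.$$

By (14), the entire path after time $t^*$ has length at most

$$\frac K{K-1}\sqrt{768\,TY_r}\le0.03\sqrt j\,\mu_r.$$

Hence $\mu_t\ge0.9\mu_r$ for all $t\ge t^*$. Now (15) gives $\|\alpha(t)-\alpha^*\|\ge0.9N^{1/10-1/100}\ge w$. □

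### 2.4. The lower bound

We combine the blocks, and choose the amplitude of the signal so that the window falls where the schedule is slowest.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $k\ge1$ and $m\ge Ck$, some explicit full-rank dictionary $\Phi$ with $m$ columns satisfies*

$$\rho_k(\Phi)\le C\,(k/m)^{1/3}$$

*and has the following properties for the scheme (2).*

*(a) Every schedule misses vectors of arbitrarily small norm that have exactly $k$ non-zero entries, all equal.*

*(b) For every $\gamma>1$, some vector with exactly $k$ non-zero entries, all equal, is missed by every schedule $\lambda_t=\lambda_0\gamma^t$ with $0<\lambda_0\le1/\|\nu\|$.*

**Proof.** Let $N$ be the largest power of two with $34N^3k\le m$. Let $\mathcal K$ be the direct sum of the kernels of all the blocks $j$. It occupies at most $\sum_j17N^2j\le34N^3$ coordinates. Choose $\Phi$ with

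$$\ker\Phi=\{(h,\dots,h,0):\ h\in\mathcal K\},$$

where $h$ is repeated $k$ times and zeros fill the remaining coordinates. By Lemma 1,

$$\rho_k(\Phi)\le K^5/N\le7K^5(k/m)^{1/3}.$$

Take a signal equal to $-awe_0$ in each copy of block $j$ and zero elsewhere, where $a>0$. The other blocks stay at zero, and the $k$ copies evolve identically. Since $\psi_\lambda(ax)=a\psi_{a\lambda}(x)$, each copy follows $a$ times the orbit of Section 2.2 for the schedule $\{a\lambda_t\}$. It is therefore enough to put this rescaled schedule into one of the cases of Proposition 1.

For $T\in\{1,2,\dots,\infty\}$, define $j(T)$ as follows. If $T\le\sqrt N$ or $T\ge N^{5/2}$, let $j(T)=N$. Otherwise, let $j(T)$ be the largest power of two not exceeding $\min\{N,\sqrt T/K\}$. In the latter situation $j=j(T)$ satisfies $j\ge N^{1/5}$ and $K^2j^2\le T$, and also $T<4K^2j^2$ unless $j=N$.

(a) Let $T_b=|\{t:K^b\le\lambda_t<K^{b+1}\}|$ and $T=\limsup_{b\to\infty}T_b\ge1$. Put $j=j(T)$. With $a=jK^{1-b}$, the rescaled schedule has $|W|=T_b$.

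If $T\ge N^{5/2}$, there are arbitrarily large $b$ with $T_b\ge N^{5/2}$, and Case 1 applies.

Otherwise there are arbitrarily large $b$ such that $T_b=T$ and $T_{b'}\le T$ for all $b'\ge b$. An interval $[\lambda,K\lambda)$ with $\lambda\ge K^b$ then contains at most $2T$ terms of the schedule. So the rescaled schedule satisfies (13), and Case 2 or Case 3 applies. In all cases $a\to0$ as $b\to\infty$.

(b) Put $T=\max\{1,\lfloor\ln K/\ln\gamma\rfloor\}$, $j=j(T)$ and $a=1$. Then $\gamma^{2T}\ge K$, which gives (13). Every feasible point $\alpha$ of block $j$ satisfies

$$1=(1-u_0)+(u_0-u_1)+u_1\le\sqrt{w^{-2}+j+1}\,\|\alpha\|.$$

Hence $\lambda_0\le1/\|\nu\|\le Kj$, and so $|W|\ge\lfloor\ln K/\ln\gamma\rfloor$. One of the three cases applies. □

**Remark 1.** For integers $r\ge1$ we have $\rho_{rk}\le r\rho_k$. So on this dictionary BP recovers all vectors with up to $\Omega(k^{2/3}m^{1/3})$ non-zero entries. Slowing LiMapS down does not close the gap. In (b), all $\gamma$ close enough to $1$ fall under Case 1, with the same signal and the same wrong solution.

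**Remark 2.** The dictionary can be made highly overcomplete. By Kashin's theorem [16], for each $\zeta\in(0,1/2)$ every $\mathbb R^{m'}$ has a subspace of codimension at most $\zeta m'$ on which $\|h\|\le C_\zeta\|h\|_1/\sqrt{m'}$. Its null space constant is at most $C_\zeta\sqrt{k/m'}$. Use our kernel on $\lfloor\zeta m\rfloor$ coordinates and such a subspace on the rest. Theorem 1 then holds with $n\le2\zeta m$ and with $C$ depending on $\zeta$, although the dictionary is no longer explicit.

## 3. Sparse recovery below the threshold

We now show that the cube root is the right order. The null space property keeps the error small until about $k/\rho_k$ coordinates exceed $1/\lambda$. Each such coordinate costs a constant amount of rescaled energy $\lambda^2E$. We prove that increasing $\lambda$ supplies only $O(k+Lm\rho_k^2)$ of this energy in total.

### 3.1. Energy estimates

Let $\alpha^*\neq0$ have support $S$ with $|S|\le k$, and write $\rho=\rho_k(\Phi)$. Let $\lambda_t=\lambda_0\gamma^t$ with $1<\gamma\le1+1/(600m)$. The number $\varepsilon=\gamma^2-1$ satisfies

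$$\varepsilon\le3\ln\gamma\le3(\gamma-1)\le1/(200m).$$

At time $t$ we use the rescaled quantities

$$x=\lambda_t\alpha(t),\quad z=x-\lambda_t\alpha^*,\quad y=P\psi_1(x),\quad a_i=\lambda_t|\alpha_i^*|,\quad J_t=\sum_iV_1(x_i).$$

Thus $z\in\ker\Phi$, $J_t=\lambda_t^2E_t$, and the next value of $x$ is $\gamma(x-y)$. Put $H(x)=\sum_ix_i\psi_1(x_i)$.

**Lemma 6.** *If $\rho\le1/8$ and $J_t\le k/(8\rho)$, then*

$$\|z\|_1\le2m,\qquad \|z\|_1^2\le11mH(x),\qquad \|z\|_1\le11m(\|y\|+\rho).$$

**Proof.** Since $V_1(1)>1/2$, the set $\Omega=S\cup\{i:|x_i|>1\}$ has at most $k+2J_t$ elements. It is covered by at most $2+2J_t/k$ sets of size at most $k$. Hence

$$\|z_\Omega\|_1\le(2\rho+1/4)\|z\|_1\le\|z\|_1/2.$$

Outside $\Omega$ we have $z_i=x_i$, $|x_i|\le1$ and $x_i^2\le e\,x_i\psi_1(x_i)$. This gives $\|z\|_1\le2m$. It also gives $\|z\|_1^2\le4emH'\le11mH'$, where $H'=\sum_{i\notin S}x_i\psi_1(x_i)\le H(x)$. Finally,

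$$H'=\langle z,y\rangle-\sum_{i\in S}z_i\psi_1(x_i)\le(\|y\|+\rho)\|z\|_1,$$

which yields the third inequality. □

**Lemma 7.** *Under the hypotheses of Lemma 6, we have $J_{t+1}\le J_t+4\varepsilon(X_t+X_t')$, where*

$$X_t=3\sum_{i\in S}a_i^2e^{-a_i/2},\qquad X_t'=\min\Big\{Z,\sum_{i\in S:\,a_i\le Z}a_i\Big\},\qquad Z=44m\rho^2.$$

**Proof.** Let $\Sigma=\sum_{i\in S}a_i|\psi_1(x_i)|$. By Lemma 6,

$$H(x)\le\langle z,y\rangle+\Sigma\le\sqrt{11mH(x)}\,\|y\|+\Sigma,$$

so $H(x)\le11m\|y\|^2+2\Sigma$. By (W3), $\sqrt H$ is $1$-Lipschitz. Therefore

$$H(x-y)\le2H(x)+2\|y\|^2\le24m\|y\|^2+4\Sigma.$$

By (W1), the indices with $|z_i|\le a_i/2$ contribute at most $X_t$ to $\Sigma$. The set $S'$ of the other indices in $S$ contributes at most

$$\sum_{i\in S'}a_i\le2\|z_S\|_1\le22m\rho(\|y\|+\rho).$$

If $\|y\|\ge\rho$, this sum is at most $44m\|y\|^2$. Otherwise the sum, and hence each of its terms, is at most $Z$, so the sum is at most $X_t'$. In both cases $\Sigma\le44m\|y\|^2+X_t+X_t'$.

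Applying (4) first to the dilation by $\gamma$ and then to the step $-y$, we get

$$J_{t+1}\le J_t-\|y\|^2+\varepsilon H(x-y)\le J_t-(1-200m\varepsilon)\|y\|^2+4\varepsilon(X_t+X_t').$$

Since $200m\varepsilon\le1$, the lemma follows. □

### 3.2. The recovery guarantee

**Theorem 2.** *Let $1\le k\le m$, let $\alpha^*\ne0$ be $k$-sparse with dynamic range $R$, and put $L=\min\{k,1+\ln(kR)\}$. Suppose that*

$$\rho_k(\Phi)\le\frac1{5000}\Big(\frac k{Lm}\Big)^{1/3}.$$

*If $\lambda_t=\lambda_0\gamma^t$ with $0<\lambda_0\le1/\|\nu\|$ and $1<\gamma\le1+1/(600m)$, then the iterates of (2) satisfy*

$$\|\alpha(t)-\alpha^*\|_1\le\frac{2m}{\lambda_0}\,\gamma^{-t}\qquad\text{for all }t\ge0.$$

**Proof.** We first sum the increments of Lemma 7, which depend only on $\alpha^*$, $Z$ and the schedule. Any positive sequence $a(t)$ with ratio $\gamma$ satisfies $\varepsilon a(t)\le3(a(t+1)-a(t))$. As $\gamma\le2$, this implies

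$$\sum_t\varepsilon\,a(t)^2e^{-a(t)/2}\le3\int_0^\infty ve^{-v/4}\,dv=48,\qquad \sum_{t:\,a(t)\le Z}\varepsilon\,a(t)\le6Z. \tag{19}$$

Applying (19) to each $a_i$ gives $\sum_t\varepsilon X_t\le144k$ and $\sum_t\varepsilon X_t'\le6kZ$.

For a second bound on the last sum, take $a(t)=\lambda_t\|\alpha^*\|_1$ and divide the times into three groups.

- Times with $a(t)\le Z$ contribute at most $6Z$, by (19).
- Times with $a(t)>kRZ$ contribute nothing, because then every $a_i$ with $i\in S$ exceeds $Z$.
- There are at most $1+\ln(kR)/\ln\gamma$ other times, and each contributes at most $\varepsilon Z$.

The total is at most $(7+3\ln(kR))Z$. Together, the two bounds give $\sum_t\varepsilon X_t'\le7LZ$.

Now $J_0\le\lambda_0^2\|\nu\|^2\le1$ and $\rho\le1/5000$. Suppose that $J_r\le k/(8\rho)$ for all $r\le t$. Then Lemma 7 gives

$$J_{t+1}\le577k+1232Lm\rho^2\le\frac k{8\rho}\Big(\frac{4616}{5000}+\frac{9856}{5000^3}\Big)\le\frac k{8\rho}.$$

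By induction, Lemma 6 applies at every time. Its first inequality is the claim. □

To compare the two theorems, let $\rho^*(k,m)$ be the supremum of the numbers $r\le1$ with the following property: every dictionary with $m$ columns and $\rho_k\le r$ admits a schedule under which $\alpha(t)\to\alpha^*$ for all $k$-sparse $\alpha^*$ in the unit ball.

**Corollary 1.** *For $m\ge Ck$,*

$$\frac{m^{-1/3}}{5000}\le\rho^*(k,m)\le C\Big(\frac km\Big)^{1/3}.$$

*In particular, $\rho^*(k,m)=\Theta(m^{-1/3})$ for each fixed $k$. If only vectors of dynamic range at most $R$ are to be recovered, the upper bound is unchanged, and the threshold is at least $\frac1{5000}\big(k/(m(1+\ln(kR)))\big)^{1/3}$.*

**Proof.** The lower bounds follow from Theorem 2 with $\lambda_0=1$, since $\|\nu\|\le\|\alpha^*\|$. The upper bound follows from Theorem 1(a), whose vectors have dynamic range $1$. □

## 4. Conclusions

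The null space property does yield a recovery guarantee for LiMapS and for SL0 with unit step. For fixed sparsity, however, the constant must decay as $m^{-1/3}$, and no non-decreasing divergent schedule fixed in advance improves this order. BP needs only a constant below $1/2$.

These are worst-case results. The constants in Theorem 1 are very large and have not been optimized, and the theorem does not conflict with the Gaussian experiments of [1].

Two questions remain open. The first is whether the factor $L^{1/3}$ between the two theorems can be removed when $k$ grows. The second is whether the threshold changes for non-monotone schedules, for schedules chosen adaptively from the iterates, or for other step sizes.
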